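\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Learning How to Share Ensemble Weights,\\ with Applications to Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
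\maketitle

\begin{abstract}
An ensemble that forecasts many time series has to decide how far its weights may vary across series, timestamps and quantiles. \citet{hasson} tune this ``elasticity'' on an extra backtest window, but their guarantee is limited to finite-dimensional families of stackers and does not apply to time series. We prove an oracle inequality for time series that requires no choice of family. Given $N$ independent stationary series, with no mixing assumption, one procedure competes with the Gibbs stackers of \emph{all} priors or penalties that treat the series symmetrically, even those chosen after seeing the future. The leading constant is one. Up to logarithms, the remainder is $\sqrt{K\min\{D,\beta^2\}/N}$, where $D$ is the number of weights per series, $\beta$ is the inverse temperature, and $K\in[1,N]$ is an intrinsic measure of the competitor's elasticity. A lower bound shows that this rate is minimax optimal up to logarithms. In particular, there is a sharp threshold at $\beta=\log N$. Below it the best way of sharing weights can be learned with only logarithmic dependence on $D$, and above it no procedure is uniformly consistent.
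\end{abstract}

\section{Introduction}

Stacked generalization \citep{wolpert} learns how to combine base learners from their out-of-sample predictions. In forecasting there are often thousands of series (``items'') and only one or two backtest windows for each. A single set of weights ignores the differences between items, while separate weights for every item, timestamp and quantile overfit. The practical question is how to share.

\citet{hasson} control the amount of sharing through four regularization parameters, which they choose on a second backtest window. They motivate this with an oracle inequality for finite-dimensional families of learned stackers, extending \citet{superlearner}. Their work leaves two questions open. First, the inequality assumes IID rows, and their Appendix D explains why backtesting falls outside it. Second, it says nothing about ways of sharing that lie outside the chosen family. The items might form clusters, lie near a low-dimensional set, or contain a few outliers, and each possibility calls for a different penalty.

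We answer both questions by taking as the family all priors on the full array of weights that are invariant under relabeling the items. A prior may couple items, timestamps, quantiles and base learners in any other way. The cost of competing with a member of this family turns out to depend on one feature of it, which we call its elasticity: how well its weight vectors can be matched back to the items they were fitted to.

The paper makes two contributions.
\begin{enumerate}
\item We give an oracle inequality over this entire family for the loss on the \emph{future} window (Theorem~\ref{main}). It uses one extra backtest window and allows arbitrary base learners. It also covers any finite or finite-dimensional Lipschitz family of other stackers, and so supplies a time series counterpart of the theorem of \citet{hasson}.
\item We show that no procedure can improve the remainder by more than logarithmic factors (Theorem~\ref{lower}). This determines how many items are needed to learn how to share.
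\end{enumerate}
The results are statistical. We do not give an efficient implementation of the procedure, and we report no experiments.

Section~\ref{related} reviews earlier work and Section~\ref{prelim} fixes notation. Section~\ref{secmain} states the results, and Section~\ref{secred} reduces the upper bound to an inequality about a fixed dataset. Section~\ref{case} applies it to particular ways of sharing. The remaining proofs are in the appendices.

\section{Related Work}\label{related}

\paragraph{Theoretical Results for Stacked Generalizations}
The inequality of \citet{superlearner} covers finite families. Those of \citet{feng} and \citet{hasson} cover families that are Lipschitz in finitely many parameters. Recent work replaces the Lipschitz condition by algebraic structure \citep{le,nguyen}, and its bounds still grow with the number of parameters. In meta-learning, \citet{pentina} and \citet{riou} learn a prior for Gibbs posteriors from IID tasks by optimizing PAC-Bayes bounds. Our benchmark is the realized loss of the best prior, which need not make the tasks independent.

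\paragraph{Time Series Ensembling}
\citet{wang} survey forecast combination. Weights that vary across quantiles, marginals or features are studied by \citet{berrisch,berrisch2} and \citet{fakoor}. For panels of series, \citet{mariet} and \citet{montero} give generalization bounds over fixed classes of forecasting functions. \citet{ecoto} prove an oracle inequality for finitely many algorithms on short panels. They allow weak dependence between items, which we do not, and their risk is averaged over the periods already observed.

\paragraph{Empirical Bayes and Random Matchings}
Competing with all symmetric rules is the compound decision problem of \citet{robbins}; see \citet{greenshtein}. For Gaussian location models in dimension $D$, nonparametric empirical Bayes attains regret of order $(\log N)^{O(D)}/N$ \citep{saha,soloff}. This is faster than our rate for small $D$, but it assumes a correct likelihood and becomes vacuous once $D$ is of order $\log N$. Rates of order $N^{-1/2}$ are known for mixture density estimation with bounded densities \citep{rakhlin}.

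Several ideas in our proofs have close precedents. \citet{celentano} shows that symmetric convex penalties act almost separably in the Gaussian sequence model. \citet{han} compare permutation mixtures with product measures, using permanents and a $\chi^2$ capacity that is related to our elasticity. \citet{harchaoui} prove that Gibbs averages over matchings converge to entropic optimal transport, and \citet{stromme} controls entropic transport by covering numbers. Lemmas~\ref{sinkhorn} and~\ref{elasticity} are deterministic statements in the spirit of these last two works.

\section{Preliminaries and Notation}\label{prelim}

There are $N\ge2$ items. Time is divided into windows of $h$ timestamps, and $Z_{i,t}$ denotes window $t$ of item $i$, including any covariates. We observe windows $1,\dots,T+1$ and must forecast window $T+2$. The letters $C$ and $c_0$ denote positive universal constants whose values may change.

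\begin{assumption}\label{stationary}
The items are independent. For each $i$, the sequences $(Z_{i,1},\dots,Z_{i,T+1})$ and $(Z_{i,2},\dots,Z_{i,T+2})$ have the same law.
\end{assumption}

Different items may have different laws, and the dependence within an item is unrestricted.

A \emph{cell} $c$ is a pair consisting of one of the $h$ timestamps and one of $q$ quantile levels. A forecast is an array $u=(u_{i,c})$ with entries in $[0,1]$. If $Y_i$ is the window being forecast for item $i$, we write
\[
\ell_i(u):=\frac1{hq}\sum_c\ell_c(u_{i,c},Y_i),\qquad \bar\ell(u):=\frac1N\sum_i\ell_i(u).
\]
Each $\ell_c$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument. The main example is the quantile loss on data scaled to $[0,1]$.

A \emph{history} consists of $T$ consecutive windows of each item. The $m\ge2$ base learners turn a history into forecast vectors $f_{i,t,c}\in[0,1]^m$ for its last $n$ windows, and $g_{i,c}\in[0,1]^m$ for the next window. This may be any measurable map, so the base learners can be trained on all items jointly.

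The weights of one item form a point $w=(w_c)_c$ of $\cW:=(\Delta_m)^{hq}$, where $\Delta_m$ is the probability simplex. Put $D:=mhq$ and $\|w\|:=\frac1{hq}\sum_c\|w_c\|_1$. The backtest loss of item $i$ is
\[
L_i(w):=\frac1{nhq}\sum_{t,c}\tilde\ell_c\big(\ip{w_c}{f_{i,t,c}},Z_{i,t}\big),
\]
where $t$ runs over the last $n$ windows of the history. The training loss $\tilde\ell_c$ satisfies the same two conditions as $\ell_c$, and usually equals it. We have
\[
\operatorname{dist}(w,w'):=\max_i|L_i(w)-L_i(w')|\le\min\{1,\|w-w'\|\}.
\]

\begin{definition}
Let $\beta\ge1$, and let $\Pi$ be a probability measure on $\cW^N$ that is invariant under permutations of the items. Define
\[
d\mu(w_1,\dots,w_N)\ \propto\ \exp\Big(-\beta\sum_iL_i(w_i)\Big)\,d\Pi(w_1,\dots,w_N).
\]
The \emph{symmetric stacker} $A_{\Pi,\beta}$ gives item $i$ the weights $\bar w_i:=\EE_\mu w_i$ and forecasts $\ip{\bar w_{i,c}}{g_{i,c}}$.
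\end{definition}

Taking $d\Pi\propto e^{-\beta R}$ gives the Gibbs version of minimizing $\sum_iL_i(w_i)+R(w)$. The penalty $R$ may be any symmetric one, convex or not, including those of \citet{hasson}. Exact minimizers are treated in Section~\ref{minimizers}.

For $v=(v_1,\dots,v_N)\in\cW^N$, think of $v_j$ as occupying ``slot'' $j$. Match items to slots by a random permutation $\sigma$, where
\begin{equation}\label{matching}
\PP(\sigma)\propto\prod_iM_{i\sigma(i)},\qquad M_{ij}:=e^{-\beta L_i(v_j)},\qquad P_{ij}(v):=\PP(\sigma(i)=j).
\end{equation}

\begin{definition}
The \emph{elasticity} of $A=A_{\Pi,\beta}$ on a given history is
\[
K(A):=\EE_{v\sim\mu}\|P(v)\|_F^2=\EE_{v\sim\mu}\sum_{i,j}P_{ij}(v)^2\ \in[1,N].
\]
\end{definition}

Thus $K(A)$ is the expected number of items on which two independent matchings agree. It equals $1$ under complete pooling, and it is close to $N$ when every weight vector identifies its item.

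\section{Main Theorem}\label{secmain}

Let $\cA$ consist of all symmetric stackers, together with any finite list $\{A_\alpha\}_{\alpha\in\cJ}$ of further maps from histories to forecasts. The list may contain the base learners. We write $\ell_i(A)$ and $\bar\ell(A)$ for the losses of the forecast of $A$. With $\Lambda_\beta:=\log(eND\beta)$, set
\[
B(A_{\Pi,\beta}):=\Lambda_\beta^4\sqrt{\frac{K(A_{\Pi,\beta})\min\{D,\beta^2\}}{N}},\qquad
B(A_\alpha):=\sqrt{\frac{\log(e|\cJ|)}N}.
\]
Algorithm~\ref{alg} moves a random half of the items one window back in time, so that a single fit is validated on one half and forecasts the other. Its universal constant $C_1$ comes from Theorem~\ref{fixed}.

\begin{algorithm}[h]
\caption{Staggered backtesting}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent uniform signs $\eps_1,\dots,\eps_N$.
\STATE Form a history from windows $1,\dots,T$ of the items with $\eps_i=+1$ and windows $2,\dots,T+1$ of the items with $\eps_i=-1$. Run the base learners on it.
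\STATE Choose $\hat A\in\cA$ that minimizes $\frac2N\sum_{i:\eps_i=+1}\ell_i(A)+2C_1B(A)$ to within $1/N$. These losses are computed on the observed window $T+1$.
\STATE For the items with $\eps_i=-1$, output the forecasts of $\hat A$, without refitting.
\STATE Repeat steps 2--4 with $-\eps$ to forecast the remaining items.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Under Assumption~\ref{stationary}, the output $\hat u$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{oracle}
\EE\,\bar\ell(\hat u)\ \le\ \EE\inf_{A\in\cA}\big\{\bar\ell(A)+C\,B(A)\big\}.
\end{equation}
All losses are computed on window $T+2$, and every $A$ on the right is trained on the most recent history, windows $2,\dots,T+1$. Furthermore:
\begin{enumerate}
\item Every symmetric stacker has $K(A_{\Pi,\beta})\le2e^\beta$.
\item If, $\Pi$-almost surely, $w_1,\dots,w_N$ can be split into $G$ sets of $\operatorname{dist}$-diameter at most $\delta$, then $K(A_{\Pi,\beta})\le2Ge^{\beta\delta}$.
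\item Consider a family of stackers indexed by a bounded subset of a Euclidean space, each of whose forecasts is $\lambda$-Lipschitz in the index. If $\cJ$ is a $(\delta/\lambda)$-net of the index set, then \eqref{oracle} extends to the whole family at an additional cost of $\delta$.
\end{enumerate}
\end{theorem}

The remainder is optimal already for median forecasts from two backtest windows, where $D=m$.

\begin{theorem}\label{lower}
Let $h=q=n=T=1$, and let both losses be $|u-y|$. In each case below, and for every forecasting procedure $\hat u$, there are IID stationary items and a stacker $A$ of the stated kind for which $\EE\bar\ell(\hat u)-\EE\bar\ell(A)$ is at least the stated amount.
\begin{enumerate}
\item Let $K\ge4$ and $\min\{m,\beta\}\ge C\log K$. The stacker is $A_{\Pi,\beta}$, its elasticity never exceeds $K$, and the amount is
\[
c_0\min\Big\{1,\sqrt{K\min\{D,\beta^2\}/N}\Big\}.
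\]
\item Let $\beta\ge1$ and $m=2\min\{\lfloor e^\beta\rfloor,N\}$. The stacker is $A_{\Pi,\beta}$, and the amount is $c_0\min\{1,\sqrt{e^\beta/N}\}$.
\item Let $m\ge C\log N$. The stacker exactly minimizes $\sum_iL_i(w_i)+R(w)$ for a symmetric $R$, and the amount is $c_0$.
\end{enumerate}
\end{theorem}

Suppose that $D$ is allowed to grow polynomially with $N$, and that $\beta\le\log N$. The two theorems show that the worst-case price of matching every symmetric stacker at inverse temperature $\beta$ is $\sqrt{e^\beta/N}$, up to powers of $\log N$. The price vanishes if $\beta\le(1-\eta)\log N$ for a fixed $\eta>0$. It is bounded away from zero once $\beta\ge\log N$.

Theorem~\ref{main} differs from Theorem 4.1 of \citet{hasson} in three ways.
\begin{enumerate}
\item It concerns the next window of a time series. It needs neither mixing of the data nor stability of the learners.
\item The family is infinite-dimensional, and no covering number of the family appears. Each competitor is charged for its own elasticity.
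\item The infimum is inside the expectation. The competing prior and temperature may therefore depend on all the data, including window $T+2$.
\end{enumerate}

\section{Reduction to Oracle Inequalities}\label{secred}

Staggering reduces the theorem to a statement in which only the signs are random, as in transductive learning \citep{elyaniv}.

\begin{theorem}\label{fixed}
There is a universal constant $C_1$ such that, for every fixed history and all fixed targets $Y_1,\dots,Y_N$,
\begin{equation}\label{uniform}
\EE_\eps\sup_{A\in\cA}\Big\{\frac1N\sum_i\eps_i\ell_i(A)-C_1B(A)\Big\}\le\frac C{\sqrt N}.
\end{equation}
Consequently, the stacker $\hat A$ chosen as in step 3 satisfies
\begin{equation}\label{transductive}
\EE_\eps\,\frac2N\sum_{i:\eps_i=-1}\ell_i(\hat A)\le\inf_{A\in\cA}\big\{\bar\ell(A)+C\,B(A)\big\}.
\end{equation}
\end{theorem}

\begin{remark}
The forecasts and the elasticity of $A_{\Pi,\beta}$ are continuous in $(\Pi,\beta)$, with the weak topology on $\Pi$. All optimizations may thus be restricted to a fixed countable dense set, which settles measurability.
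\end{remark}

The proof of Theorem~\ref{fixed} is in Appendix~\ref{omitted} and has three steps. A symmetric stacker is an average of the matchings \eqref{matching}. The marginals of such a matching are close to posteriors that each item computes on its own from one common prior. Finally, these posteriors can be approximated to accuracy $\delta$ using about $K/\delta^2$ weight vectors, most of which need only be described coarsely.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $H^\eps$ be the history formed in step 2. Let $Y^\eps_i$ be the window that follows it, namely $Z_{i,T+1}$ if $\eps_i=+1$ and $Z_{i,T+2}$ otherwise. By Assumption~\ref{stationary}, for each fixed $\eps$ the pair $(H^\eps,Y^\eps)$ has the same law as the most recent history paired with window $T+2$. In particular, $(H^\eps,Y^\eps)$ is independent of $\eps$.

Condition on this pair, apply \eqref{transductive}, and take expectations. This bounds $\EE\frac2N\sum_{i:\eps_i=-1}\ell_i(\hat u)$ by the right side of \eqref{oracle}. The same holds for the run with $-\eps$, and averaging the two bounds gives \eqref{oracle}. Statements 1 and 2 follow from Lemma~\ref{elasticity}. Statement 3 holds because the losses are $1$-Lipschitz.
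\end{proof}

Validating on one window and then refitting on the next, as in Algorithm 1 of \citet{hasson}, does not satisfy \eqref{oracle}. Let the windows be IID, and fix an event of probability $1/4$ that is determined by the training window. Let $A_1$ have loss $1$ on this event and $0$ off it, and let $A_2$ do the reverse. Selecting and refitting has risk $3/8$ for every $N$, whereas $A_1$ has risk $1/4$.

\section{Case Study: Sharing Weights Across Time Series}\label{case}

For a given choice of losses, all the bounds in this section hold for the same run of Algorithm~\ref{alg}.

\subsection{Hierarchical Models and Clusters}

A hierarchical model draws a population of weights at random, and then draws the items independently from it. Its prior is symmetric, however the weights are tied across timestamps and quantiles. By statement 1 of Theorem~\ref{main}, all such models at inverse temperature $\beta$ are matched within $C\Lambda_\beta^4\beta\sqrt{e^\beta/N}$. The numbers $m$, $h$ and $q$ enter only through a logarithm.

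A model that assigns at most $G$ distinct weight vectors has $K\le2G$, by statement 2. It is matched within $C\Lambda_\beta^4\sqrt{G\min\{D,\beta^2\}/N}$, without knowledge of $G$, $\beta$ or the clusters.

\subsection{Penalized Minimizers}\label{minimizers}

By statement 3 of Theorem~\ref{lower}, exact minimizers cannot all be matched when $D$ is large. They can be matched when they are stable and their fitted weights have low intrinsic dimension.

Let $R$ be symmetric, and let $\hat w$ minimize $\Phi(w):=\sum_iL_i(w_i)+R(w)$. Call $\hat w$ \emph{$(\nu,\kappa,r)$-regular} if two conditions hold:
\begin{itemize}
\item $\Phi(w)-\Phi(\hat w)\ge\frac\nu2\sum_i\|w_i-\hat w_i\|^2$ for all $w$;
\item for every $\delta\in(0,1]$, the vectors $\hat w_i$ can be split into at most $(\kappa/\delta)^r$ sets of $\|\cdot\|$-diameter at most $\delta$.
\end{itemize}
By Pinsker's inequality, the first condition holds if the training loss is convex and $R$ is a convex function plus $\frac\nu{hq}\sum_{i,c,l}w_{i,c,l}\log w_{i,c,l}$. The second always holds with $\kappa=6$ and $r=D$.

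\begin{corollary}
Under Assumption~\ref{stationary}, Algorithm~\ref{alg} matches the best $(\nu,\kappa,r)$-regular minimizer over all symmetric penalties, in the sense of \eqref{oracle}, with remainder
\[
C\big(\nu^{-1/2}+\sqrt{\kappa^rD}\big)\log^4(eND)\,N^{-1/(2r+2)}.
\]
\end{corollary}

\begin{proof}
Let $\Pi$ be the law of a uniformly random permutation of $\hat w$. The posterior draws $\hat w\circ\sigma$ with probability proportional to $e^{-\beta X(\sigma)}$, where $X(\sigma):=\Phi(\hat w\circ\sigma)-\Phi(\hat w)$. The normalizing sum is at least $1$. Hence $\beta\,\EE X(\sigma)$ is at most the entropy of $\sigma$, which is at most $N\log N$. The first condition now gives
\[
\frac1N\sum_i\|\bar w_i-\hat w_i\|\le\sqrt{\frac{2\log N}{\nu\beta}},
\]
and this bounds the difference between the losses of $A_{\Pi,\beta}$ and $\hat w$. The second condition, with $\delta=1/\beta$, gives $K(A_{\Pi,\beta})\le2e(\kappa\beta)^r$. Apply \eqref{oracle} with $\beta=N^{1/(r+1)}$.
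\end{proof}

\subsection{All Equivariant Forecasting Rules}

When the training loss is a correctly specified log-likelihood, the guarantee extends beyond Gibbs stackers. We illustrate this with binary outcomes.

Let $q=1$ and $n=T$. Let the base forecasts be covariates in $[1/4,3/4]$, known one window ahead, stationary in time and IID across items. Given these, let the outcomes be independent Bernoulli variables with means $\ip{\theta_{i,c}}{f_{i,t,c}}$, for fixed unknown $\theta_1,\dots,\theta_N\in\cW$. Forecasts are scored by $(u-y)^2/2$. The training loss is one quarter of the negative log-likelihood, with its argument clipped to $[1/4,3/4]$. Call a map from histories to forecasts \emph{equivariant} if relabeling the items relabels its output in the same way.

\begin{corollary}
For every $\theta\in\cW^N$,
\[
\EE\bar\ell(\hat u)\le\inf_{A\ \mathrm{equivariant}}\EE\bar\ell(A)+C\,nh\log^4(eNDn)\sqrt{3^{nh}/N}.
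\]
\end{corollary}

The best rule on the right knows the unordered list of true weights. Even so, the remainder depends on the number of base learners only logarithmically.

\begin{proof}
The risk of an equivariant rule does not change when $\theta$ is permuted. It therefore equals the Bayes risk of that rule under the prior $\Pi$ that permutes $\theta$ uniformly. The Bayes rule is the posterior mean, which is $A_{\Pi,\beta}$ with $\beta=4nh$. This rule is equivariant, so it attains the infimum. The $\operatorname{dist}$-diameter of $\cW$ is at most $(\log3)/4$, and hence $K(A_{\Pi,\beta})\le2\cdot3^{nh}$. Apply \eqref{oracle}.
\end{proof}

\section{Conclusion}

One extra backtest window is enough to learn how ensemble weights should be shared, with no need to choose a parametric family in advance. The minimax price of matching a symmetric stacker is $\sqrt{K\min\{D,\beta^2\}/N}$, up to logarithmic factors that we have not optimized. Staggering the items in time makes the guarantee apply to the future window without any mixing assumption.

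Two limitations remain. Staggering relies on independence between items, so panels with common shocks are not covered. The search in Algorithm~\ref{alg} is also nonconvex, and we do not know for which subfamilies the same rate can be attained in polynomial time.

\appendix

\section{Omitted Proofs}\label{omitted}

The history and the targets are fixed throughout this appendix. We use the following known facts.

\begin{enumerate}
\item[(F1)] A square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers \citep{sinkhornref}.
\item[(F2)] The permanent of an $N\times N$ doubly stochastic matrix is at least $N!/N^N\ge e^{-N}$ \citep{egorychev,falikman}.
\item[(F3)] If the functions $\phi_i$ are $1$-Lipschitz, then for any $u_i(\cdot)$ and $b(\cdot)$ \citep{meir},
\[
\EE\sup_A\Big\{\sum_i\eps_i\phi_i(u_i(A))-b(A)\Big\}\le\EE\sup_A\Big\{\sum_i\eps_iu_i(A)-b(A)\Big\}.
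\]
\item[(F4)] For a finite set $U\subset\mathbb R^N$, $\EE\max_{u\in U}\ip\eps u\le\max_{u\in U}\|u\|_2\sqrt{2\log|U|}$.
\item[(F5)] Say that $U\subset[0,1]^N$ $\gamma$-shatters a set $I$ of coordinates if there are levels $s_i$ such that, for every choice of signs, some $u\in U$ has $\eps_i(u_i-s_i)\ge\gamma$ for all $i\in I$. Let $\delta\in(0,1]$, and suppose that no set of more than $d$ coordinates is $(\delta/4)$-shattered. Then $U$ has a sup-norm $\delta$-net of log-cardinality at most $C(1+d)\log^2(2N/\delta)$ \citep{alon}.
\end{enumerate}

\subsection{The Structure of Symmetric Stackers}

\begin{lemma}\label{rematch}
The weights of $A_{\Pi,\beta}$ are $\bar w_i=\EE_{v\sim\mu}\sum_jP_{ij}(v)v_j$.
\end{lemma}

\begin{proof}
For a bounded function $F$ on $\cW^N$, put $\bar F(v):=\EE_\sigma F(v\circ\sigma)$, with $\sigma$ as in \eqref{matching}. Averaging over permutations and using the symmetry of $\Pi$,
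\[
\int F(v)e^{-\beta\sum_iL_i(v_i)}\,d\Pi(v)=\frac1{N!}\int\bar F(v)\operatorname{per}(M)\,d\Pi(v).
\]
The function $\bar F$ is symmetric, so replacing $F$ by $\bar F$ leaves the right side unchanged. Hence $\EE_\mu F=\EE_\mu\bar F$. Take $F(v)=v_i$.
\end{proof}

The next lemma replaces $P$ by a rescaling of $M$. Its entropy estimate follows the argument of \citet{radha}, in the weighted form used by \citet{cuckler} and \citet{anari}.

\begin{lemma}\label{sinkhorn}
Let $P$ be as in \eqref{matching}, let $k:=\|P\|_F^2$, and let $Q$ be the doubly stochastic rescaling of $M$. Then
\[
\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}}\le k\log\frac{eN}k.
\]
Consequently, the rows satisfy $\sum_i\|P_i-Q_i\|_1^2\le2k\log(eN)$, and $\|Q\|_F^2\le6k\log(eN)$.
\end{lemma}

\begin{proof}
Rescaling rows and columns does not change the law of $\sigma$, so $\PP(\sigma)=\prod_iQ_{i\sigma(i)}/\operatorname{per}(Q)$. By (F2), its entropy satisfies
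\begin{equation}\label{entlow}
\operatorname{Ent}(\sigma)\ge-N+\sum_{i,j}P_{ij}\log(1/Q_{ij}).
\end{equation}

For an upper bound, give the items independent uniform times $U_i\in[0,1]$, and reveal the values $\sigma(i)$ in decreasing order of time. At the turn of item $i$, the set of free slots is $F_i=\{\sigma(i'):U_{i'}\le U_i\}$, and it is determined by what has been revealed. The conditional entropy of $\sigma(i)$ is at most its cross-entropy against the distribution on $F_i$ proportional to $P_{ij}$. The chain rule gives
\[
\operatorname{Ent}(\sigma)\le\sum_{i,j}P_{ij}\log(1/P_{ij})+\sum_i\EE\log\sum_{j\in F_i}P_{ij}.
\]
Given $\sigma$ and $U_i=t$, the inner sum has mean $p+t(1-p)$, where $p=P_{i\sigma(i)}$. Since $p\log(1/p)\le1-p$,
\[
\int_0^1\log\big(p+t(1-p)\big)\,dt=-1+\frac{p\log(1/p)}{1-p}\le-1+p\log\frac ep.
\]
Jensen's inequality therefore yields
\[
\operatorname{Ent}(\sigma)\le\sum_{i,j}P_{ij}\log(1/P_{ij})-N+\sum_{i,j}P_{ij}^2\log(e/P_{ij}).
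\]
By Jensen's inequality with the weights $P_{ij}^2/k$, the last sum is at most $k\log(eN/k)$. Comparing with \eqref{entlow} proves the first claim. The second follows from Pinsker's inequality, and the third from $\|Q\|_F^2\le2k+2\sum_i\|P_i-Q_i\|_1^2$.
\end{proof}

To bound the elasticity we split a constant off each entry of $M$, as in Nummelin's splitting of a Markov kernel.

\begin{lemma}\label{elasticity}
If $v_1,\dots,v_N$ can be split into $G$ sets of $\operatorname{dist}$-diameter at most $\delta$, then $\|P(v)\|_F^2\le2Ge^{\beta\delta}$.
\end{lemma}

\begin{proof}
Condition on the set to which each item is matched. This writes $P$ as an average of matrices made of $G$ blocks, each of which is the marginal matrix of a matching of the form \eqref{matching}. Since $\|\cdot\|_F^2$ is convex, it suffices to treat $G=1$. After rescaling rows we may assume that $a\le M_{ij}\le1$, where $a:=e^{-\beta\delta}$.

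Given $\sigma$, mark each item $i$ independently with probability $a/M_{i\sigma(i)}$, and let $S$ be the set of marked items. The pair $(\sigma,S)$ has probability proportional to
\[
a^{|S|}\prod_{i\notin S}(M_{i\sigma(i)}-a).
\]
Fix $i$. Let $\mathcal G_i$ record the set $S\setminus\{i\}$ and the values of $\sigma$ outside $S\cup\{i\}$. It determines $V_i:=\sigma(S\cup\{i\})$ and $T_i:=\sum_{j\in V_i}M_{ij}$. A marked item contributes the factor $a$ wherever it is placed. Hence
\[
\PP(\sigma(i)=j\mid\mathcal G_i)=\frac{M_{ij}}{T_i}\quad(j\in V_i),\qquad
\PP(i\in S\mid\mathcal G_i)=\frac{a|V_i|}{T_i}.
\]
Since $|V_i|=|S|$ when $i\in S$, the second identity gives
\[
\sum_i\EE\frac1{T_i}=\frac1a\,\EE\sum_{i\in S}\frac1{|S|}\le\frac1a.
\]
We have $V_i=\sigma(S)\cup\{\sigma(i)\}$ and $T_i\ge a|S|$. The first identity therefore gives
\[
\sum_jP_{ij}^2=\EE P_{i\sigma(i)}=\EE\sum_{j\in V_i}\frac{P_{ij}M_{ij}}{T_i}
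\le\EE\frac1{T_i}+\EE\sum_{j\in\sigma(S)}\frac{P_{ij}}{a|S|},
\]
where an empty sum is zero. Now sum over $i$. The columns of $P$ sum to one, so each of the two terms contributes at most $1/a$.
\end{proof}

\subsection{Compressing the Forecasts}

Fix a cell $c$, and write $a_i(w):=\ip{w_c}{g_{i,c}}\in[0,1]$.

\begin{lemma}\label{nets}
For $\delta\in(0,1]$, the set $\{(L_i(w),a_i(w))_{i\le N}:w\in\cW\}$ has a sup-norm $\delta$-net of log-cardinality at most
\[
C\min\big\{D\log(3/\delta),\ \delta^{-2}\log m\,\log^2(2N/\delta)\big\}.
\]
\end{lemma}

\begin{proof}
The simplex has an $\ell_1$ $\delta$-net of size at most $(3/\delta)^m$. Using one in each cell gives the first bound.

For the second, let $I$ be a set of items. Each $L_i$ is an average of $1$-Lipschitz functions of linear forms. Apply (F3) to each term of this average, and then (F4) to the $m$ vertices of the simplex. This gives
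\[
\EE\sup_w\sum_{i\in I}\eps_iL_i(w)\le\sqrt{2|I|\log m}.
\]
If $I$ is $\gamma$-shattered, the left side is at least $\gamma|I|$, so $|I|\le2\gamma^{-2}\log m$. The same holds for the $a_i$. Apply (F5) to both families and take the product of the two nets.
\end{proof}

The next proof combines Maurey's sampling argument \citep{pisier} with a multilevel estimator \citep{giles}.

\begin{lemma}\label{rad}
For $k,b\ge1$, let $U_{k,b}$ be the set of vectors $\big(\sum_jP_{ij}(v)a_i(v_j)\big)_{i\le N}$, over all $v\in\cW^N$ and $\beta\in[1,b]$ for which $\|P(v)\|_F^2\le k$. Then
\[
\EE\sup_{u\in U_{k,b}}\frac1N\ip\eps u\le C\,\tau_{k,b},\qquad
\tau_{k,b}:=\Lambda_b^4\sqrt{\frac{k\min\{D,b^2\}}N}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda:=\Lambda_b$, $d:=\min\{D,b^2\}$ and $r_*:=\lceil\log_2N\rceil$.

\emph{Step 1: replacing $P$ by $Q$.} By Lemma~\ref{sinkhorn} and the Cauchy--Schwarz inequality, this changes $\ip\eps u/N$ by at most $\sqrt{2k\Lambda/N}$. It is thus enough to consider the vectors
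\[
u_i=\sum_jQ_{ij}a_i(v_j),\qquad\text{where }\|Q\|_F^2\le6k\Lambda.
\]
Write $Q_{ij}=x_iM_{ij}y_j$ with $\max_jy_j=1$. Since $y_j=1/\sum_ix_iM_{ij}$ and $e^{-\beta}\le M_{ij}\le1$, we have $y_j=e^{-\beta t_j}$ for some $t_j\in[0,1]$. For $z=(w,t,\omega)\in\cW\times[0,1]^2$, define
\[
\lambda_i(z):=\omega(L_i(w)+t),\qquad\kappa_i(z):=e^{-b\lambda_i(z)},\qquad\Psi_i(z):=\kappa_i(z)\,(1,a_i(w))\in\mathbb R^2.
\]
With $z_j:=(v_j,t_j,\beta/b)$, we obtain
\begin{equation}\label{ratio}
x_i\kappa_i(z_j)=Q_{ij},\qquad x_i\sum_j\Psi_i(z_j)=(1,u_i).
\end{equation}

\emph{Step 2: rounding one slot.} For $0\le l\le r_*$, combine Lemma~\ref{nets} with grids for $t$ and $\omega$. This gives a net $\mathcal N_l$ for the vectors $(\lambda_i(z),a_i(w))_{i\le N}$, with sup-norm accuracy $2^{-l}/b$ and
\[
\log|\mathcal N_l|\le C4^ld\Lambda^3.
\]
The nets do not depend on $v$ or $\beta$, and we may take their second coordinates in $[0,1]$. Let $\Psi^l_i(z)$ be $\Psi_i$ computed from the net point assigned to $z$, and put $\Psi_i^{-1}:=0$. Since $|e^s-1|\le2|s|$ for $|s|\le1$,
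\begin{equation}\label{round}
\|\Psi^l_i(z)-\Psi_i(z)\|_\infty\le3\cdot2^{-l}\kappa_i(z),\qquad
\|\Psi^l_i(z)-\Psi^{l-1}_i(z)\|_\infty\le9\cdot2^{-l}\kappa_i(z).
\end{equation}

\emph{Step 3: sampling slots.} Fix $0\le r\le r_*$. Draw independent uniform slots $J_{l,s}$, and set
\[
\hat\Psi_i:=\sum_{l=0}^r\frac1{4^{r-l}}\sum_{s=1}^{4^{r-l}}(\Psi^l_i-\Psi^{l-1}_i)(z_{J_{l,s}}).
\]
Its mean is $\frac1N\sum_j\Psi_i^r(z_j)$. Regard $Nx_i\hat\Psi_i$ as an estimate of $(1,u_i)$. By \eqref{ratio} and \eqref{round}, each coordinate has bias at most $3\cdot2^{-r}$ and variance at most
\[
\sum_{l=0}^r\frac{81\cdot4^{-l}}{4^{r-l}}\,N\sum_jQ_{ij}^2=81(r+1)4^{-r}N\sum_jQ_{ij}^2.
\]

Let $\tilde u_i$ be the ratio of the second coordinate of $\hat\Psi_i$ to the first, clipped to $[0,1]$. Set $\tilde u_i:=0$ if the first coordinate is not positive. Then
\[
|\tilde u_i-u_i|\le4\,\|Nx_i\hat\Psi_i-(1,u_i)\|_\infty.
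\]
Indeed, this is trivial if the norm exceeds $1/2$, and otherwise the first coordinate of $Nx_i\hat\Psi_i$ is at least $1/2$. Averaging over the items,
\[
\EE\,\frac1N\sum_i(\tilde u_i-u_i)^2\le C(r+1)4^{-r}\|Q\|_F^2\le C4^{-r}k\Lambda^2.
\]

The ratio does not involve $x_i$, so $\tilde u$ is determined by the net points that were used. It therefore belongs to a set $\mathcal T_r\subset[0,1]^N$ that does not depend on $v$ or $\beta$, and
\[
\log|\mathcal T_r|\le\sum_{l=0}^r4^{r-l}\cdot C4^ld\Lambda^3\le C4^rd\Lambda^4.
\]
Hence every $u$ has an approximation $u^r\in\mathcal T_r$ with $\|u-u^r\|_2\le C2^{-r}\Lambda\sqrt{kN}$.

\emph{Step 4: chaining.} Put $u^{-1}:=0$, and write
\[
u=(u-u^{r_*})+\sum_{r=0}^{r_*}(u^r-u^{r-1}).
\]
Increment $r$ has Euclidean norm at most $C2^{-r}\Lambda\sqrt{kN}$, and it ranges over a set of log-cardinality at most $C4^rd\Lambda^4$. By (F4), it contributes at most $C\Lambda^3\sqrt{kd/N}$ to the expected supremum. There are at most $C\Lambda$ increments, and the residual contributes at most $C\Lambda\sqrt k/N$.
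\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
The loss $\ell_i$ is an average over cells, and the supremum of an average is at most the average of the suprema. By (F3), it thus suffices to prove \eqref{uniform} with $\ell_i(A)$ replaced by the forecast $u_{i,c}(A)$, for each fixed cell $c$.

Let $W_{k,b}:=\sup_{u\in U_{k,b}}\ip\eps u/N$. Changing one sign changes $W_{k,b}$ by at most $2/N$, so its variance is at most $1/N$ by the Efron--Stein inequality. Define
\[
\Xi:=\sum_{k,b\in\{1,2,4,\dots\}}\big(W_{k,b}-\EE W_{k,b}-\tau_{k,b}\big)_+.
\]
Since $(x-\tau)_+\le x^2/(4\tau)$,
\[
\EE\,\Xi\le\sum_{k,b}\frac1{4N\tau_{k,b}}\le\frac1{4\sqrt N}\sum_{k,b}\frac1{\sqrt k\,(1+\log b)^4}\le\frac C{\sqrt N}.
\]

Given $v$ and $\beta$, round $\|P(v)\|_F^2$ and $\beta$ up to powers of two. Lemma~\ref{rad} shows that, for a universal $C_1$ and simultaneously for all $v$ and $\beta$,
\[
\frac1N\sum_i\eps_i\sum_jP_{ij}(v)a_i(v_j)\le C_1\Lambda_\beta^4\,\|P(v)\|_F\sqrt{\frac{\min\{D,\beta^2\}}N}+\Xi.
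\]
Average over $v\sim\mu$. By Lemma~\ref{rematch} and Jensen's inequality, every symmetric stacker satisfies
\[
\frac1N\sum_i\eps_iu_{i,c}(A)\le C_1B(A)+\Xi.
\]
The corresponding maximum over the finite list has mean at most $\sqrt{2\log|\cJ|/N}$, by (F4), and variance at most $1/N$. If $C_1\ge\sqrt2$, the positive part of its excess over $C_1B(A_\alpha)$ has mean at most $1/\sqrt N$. This proves \eqref{uniform}.

For \eqref{transductive}, let $\Gamma$ be the supremum in \eqref{uniform} with $\eps$ replaced by $-\eps$. For any $A\in\cA$,
\begin{align*}
\frac1N\sum_i(1-\eps_i)\ell_i(\hat A)
&\le\frac1N\sum_i(1+\eps_i)\ell_i(\hat A)+2C_1B(\hat A)+2\Gamma\\
&\le\frac1N\sum_i(1+\eps_i)\ell_i(A)+2C_1B(A)+\frac1N+2\Gamma.
\end{align*}
Take expectations, and use \eqref{uniform} together with $B(A)\ge N^{-1/2}$.
\end{proof}

\section{Proof of the Lower Bounds}

All three statements of Theorem~\ref{lower} use the same process, and an averaging argument in the style of Assouad's lemma.

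Fix a finite set of \emph{keys} $\cX\subset[0,1]^m$, a vector $f^*\in\{0,1\}^m\setminus\cX$, and signs $\xi\in\{\pm1\}^{\cX}$. Put
\[
\gamma:=\min\Big\{1,\tfrac12\sqrt{|\cX|/N}\Big\}.
\]
For each item, the base forecast vectors $f_t$, $t\in\mathbb Z$, are IID. With probability $1/2$ we have $f_t=f^*$, and otherwise $f_t$ is uniform on $\cX$. Call time $t$ an \emph{$x$-test} if $(f_{t-1},y_{t-1},f_t)=(x,0,f^*)$ with $x\in\cX$. The outcome $y_t\in\{0,1\}$ is a fresh coin toss, with mean $(1+\gamma\xi(x))/2$ at an $x$-test and mean $1/2$ at all other times.

Outcomes at times with $f_t\in\cX$ are always fair, so the process is well defined and stationary. The window is $Z_t=(f_t,y_t,f_{t+1})$. A procedure sees $Z_1$ and $Z_2$ for $N$ independent items and forecasts each $y_3$. When time $3$ is an $x$-test, the backtest loss of the item is $L(w)=\ip wx$.

\begin{lemma}\label{assouad}
Suppose that for each $\xi$ there is a stacker $A_\xi$ that forecasts $u_\xi(x)$ whenever time $3$ is an $x$-test. Suppose also that $\xi(x)(2u_\xi(x)-1)$ has mean at least $1/2$ when $\xi$ and $x$ are uniform. Then for every procedure $\hat u$ there is a $\xi$ for which $\EE\bar\ell(\hat u)-\EE\bar\ell(A_\xi)\ge\gamma/64$.
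\end{lemma}

\begin{proof}
Draw $\xi$ uniformly and fix an item. Given $\xi$ and the data, a forecast $u\in[0,1]$ has expected loss $\frac12-\frac\gamma2\xi(x)(2u-1)$ at an $x$-test, and $\frac12$ otherwise. Time $3$ is a test with probability $1/8$. The risk is therefore
\[
\frac12-\frac\gamma{16}\,\EE\big[\xi(x)(2u-1)\mid\text{time 3 is a test}\big],
\]
where $x$ is the key of that test. For $A_\xi$, the conditional expectation is at least $1/2$.

To bound it for $\hat u$, condition on all forecast vectors and on all outcomes at times that are not tests. These are independent of $\xi$, and they determine which times are tests. The observed data now depend on $\xi(x)$ only through the $n_x$ coins tossed at $x$-tests at times $1$ and $2$.

The two possible laws of one such coin have Hellinger affinity $\sqrt{1-\gamma^2}$. The two laws of the $n_x$ coins are thus at total variation distance at most
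\[
\sqrt{1-(1-\gamma^2)^{n_x}}\le\gamma\sqrt{n_x}.
\]
This distance bounds the correlation of $\xi(x)$ with any statistic that takes values in $[-1,1]$. Given that time $3$ of our item is an $x$-test, $n_x$ has mean at most $N/(4|\cX|)$. So for $\hat u$ the conditional expectation is at most $\frac\gamma2\sqrt{N/|\cX|}\le\frac14$. Averaging over the items and over $\xi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Divide the base learners into two halves of equal size, labeled $+$ and $-$. Any learner not mentioned below forecasts $0$ in every key and receives no weight. Let $f^*$ be the indicator of the $+$ half, so that the forecast at a test is the total weight on that half. Every key will take the same values on both halves, and hence differs from $f^*$.

\emph{Statement 1.} Let $G:=\lfloor K/4\rfloor$. Choose sets $E_1,\dots,E_G\subset\{1,\dots,p\}$ of equal size, with $p\le C\log K$, any two of which share at most half of their elements. Such sets are given by the graphs of the words of a Gilbert--Varshamov code of relative distance $1/2$ over four letters.

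Let $d$ be the largest power of two that is at most $\min\{m/8,\beta^2/144\}$, and let $H$ be a $d\times d$ Hadamard matrix. If the constant in the hypothesis is large enough, then $d\ge c_0\min\{m,\beta^2\}$, $p+2d\le\lfloor m/2\rfloor$ and $\beta\ge4\log(4K)$.

In each half, use a first block of $p$ learners and a second block of $2d$ learners, indexed by $(r,\pm)$ with $r\le d$. For $g\le G$ and $s\le d$, define the key $x(g,s)$ as follows:
\begin{itemize}
\item on the first block it is $0$ on $E_g$ and $1$ elsewhere;
\item at $(r,\pm)$ it is $(1\pm H_{sr})/2$.
\end{itemize}
Thus $|\cX|=Gd$.

Write $\xi_g:=(\xi(x(g,s)))_{s\le d}$ and $\zeta_g:=H^\top\xi_g/\|H^\top\xi_g\|_1$. Since $\|H^\top\xi_g\|_2=d$, we have $H\zeta_g=\theta_g\xi_g$ with $\theta_g\ge d^{-1/2}$. For $\|\zeta\|_1=1$, let $\pi(\zeta)$ be the distribution on the second block that gives mass $|\zeta_r|$ to $(r,\operatorname{sign}\zeta_r)$. Its inner product with $x(g,s)$ is $(1+(H\zeta)_s)/2$.

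Define the weight vector $v_g^\pm$, supported on the $\pm$ half, by spreading mass $3/4$ uniformly on $E_g$ and mass $1/4$ according to $\pi(\mp\zeta_g)$. For $x=x(g,s)$,
\begin{equation}\label{gaps}
\ip{v_g^\pm}x=\frac{1\mp\theta_g\xi(x)}8,\qquad\ip{v_{g'}^\pm}x\ge\frac38\quad(g'\ne g).
\end{equation}

Let $\Pi$ draw the items independently and uniformly from these $2G$ vectors. By Lemma~\ref{elasticity}, the elasticity is at most $4G\le K$. At an $x$-test, \eqref{gaps} shows that the posterior odds against $v_g^{\xi(x)}$ are at most
\[
e^{-\beta/(4\sqrt d)}+2Ge^{-\beta/4}\le e^{-3}+\tfrac18<\tfrac13.
\]
Hence $\xi(x)(2u_\xi(x)-1)\ge1/2$. Lemma~\ref{assouad} applies, with $|\cX|\ge c_0K\min\{D,\beta^2\}$.

\emph{Statement 2.} Each half has $G:=\min\{\lfloor e^\beta\rfloor,N\}$ learners. Let the key $x(g)$ be $0$ at learner $g$ of each half and $1$ elsewhere. Let $v_g$ put all its weight on learner $g$ of the half $\xi(x(g))$. Let $\Pi$ draw the items independently and uniformly from $v_1,\dots,v_G$.

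At an $x(g)$-test, the posterior probabilities of the indices $1,\dots,G$ do not depend on $\xi$, and that of $g$ is
\[
\frac1{1+(G-1)e^{-\beta}}\ge\frac12.
\]
The other signs are independent of $\xi(x(g))$, so this probability is also the mean of $\xi(x)(2u_\xi(x)-1)$. Apply Lemma~\ref{assouad} with $|\cX|=G$.

\emph{Statement 3.} Use the construction of statement 1 with $G=N$ and $d=1$, which needs at most $C\log N$ learners. Let $R$ be $0$ if every $w_i$ is one of the vectors $v_g^\pm$, and $+\infty$ otherwise. By \eqref{gaps}, at a test with key $x=x(g,s)$ the minimizer is $v_g^{\xi(x)}$. Lemma~\ref{assouad} applies with $\gamma=1/2$.
\end{proof}

\end{document}
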